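# Private Testing of Discrete Distributions with Little Memory and a Short Secret

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample-optimal differentially private testers for identity and closeness store the histogram of the data and add noise at the end. We ask what privacy costs when the tester reads the data once and has only $s$ bits of memory. The answer depends on a resource that is irrelevant when memory is unlimited: the number $r$ of random bits that the tester draws before the data ends and keeps secret.

We determine the sample complexity of both problems, up to logarithmic factors, in terms of the domain size $k$, the distance, the privacy level, $s$ and $r$. The only requirement on $s$ is that it be at least polylogarithmic. In every term that involves privacy, one secret bit is worth as much as doubling the memory. With $\lceil\log_2(k/s)\rceil$ secret bits, the costs of privacy and of memory simply add. With none, the sample complexity can be larger by a factor $\sqrt{k/s}$.

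The lower bounds use a coupling built for the given tester. It edits the sample only enough to mislead the tester's memory, and its edits are chosen by a convex program.

## 1 Introduction

Identity testing asks whether samples come from a given distribution on $k$ symbols. Closeness testing asks whether two samples come from the same distribution. Both can be solved with far fewer than $k$ samples [BFRSW00, Pan08, CDVV14].

When the samples describe people, the verdict should be differentially private. Acharya, Sun and Zhang [ASZ18] showed that testing identity at total variation distance $\alpha$ under $\varepsilon$-differential privacy ($\varepsilon$-DP) takes

$$B_{\rm IT}=\frac{\sqrt k}{\alpha^2}+\frac{\sqrt k}{\alpha\sqrt\varepsilon}+\frac{k^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac1{\alpha\varepsilon}$$

samples, up to constants. The corresponding quantity for closeness is $B_{\rm CT}=B_{\rm IT}+k^{2/3}/\alpha^{4/3}$ [ASZ18, Zha21].

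These bounds are much better than the generic one, which multiplies the non-private cost by $1/\varepsilon$. The gain comes from a statistic that collects evidence from every cell of the histogram, while each person affects only two cells.

Does the gain survive when the histogram does not fit in memory? We show that in general it does not, if the tester computes a publicly specified summary and randomizes at the end. It survives in full if the tester keeps a logarithmic number of bits secret. We determine the whole trade-off between these two cases.

### 1.1 Results and Techniques

An *$(s,r)$-tester* makes one pass with $s$ bits of memory and a secret random key of $r$ bits. It may use any number of public coins, and it may randomize its final answer. The case $r=\infty$ is an ordinary private streaming algorithm. The case $r=0$ covers every deterministic or publicly seeded sketch followed by a private decision. Put

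$$K=2^rs,\qquad P=\frac{k^{2/3}}{K^{1/3}\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt{k/K}}{\alpha\varepsilon},$$

and define

$$F_{\rm IT}=B_{\rm IT}+P+\min\left\{\frac{k}{\sqrt s\,\alpha^2},\ \frac{k}{s\alpha^4}+\frac{k}{K\alpha^2\varepsilon}\right\},\qquad F_{\rm CT}=B_{\rm CT}+P+\frac{k}{\sqrt s\,\alpha^2}.$$

Theorems 4 and 8 show that these are the two sample complexities, up to logarithmic factors.

| Setting | Identity | Closeness |
|---|---|---|
| Private, unlimited memory [ASZ18, Zha21] | $B_{\rm IT}$ | $B_{\rm CT}$ |
| Non-private, $s$ bits: upper bounds of [DGKR19, CY24] | $\frac{\sqrt k}{\alpha^2}+\min\{\frac k{\sqrt s\alpha^2},\frac k{s\alpha^4}\}$ | $\frac{\sqrt k}{\alpha^2}+\frac{k^{2/3}}{\alpha^{4/3}}+\frac k{\sqrt s\alpha^2}$ |
| **Private, $s$ bits, any $r$** | $F_{\rm IT}$ | $F_{\rm CT}$ |
| **Private, $s$ bits, $r\ge\log_2(k/s)$** | $B_{\rm IT}+\min\{\frac k{\sqrt s\alpha^2},\frac k{s\alpha^4}\}$ | $B_{\rm CT}+\frac k{\sqrt s\alpha^2}$ |

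*Table 1: Sample complexities, with logarithmic factors omitted. The last two rows are proved here.*

1. **Lower bounds by coupling against a memory.** The coupling of [ASZ18] edits a sample from the alternative until it has exactly the null distribution. We edit it only until the tester's memory has nearly its null distribution, which can take far fewer edits. One edited stream must serve all keys at once, because privacy holds only on average over the key. Theorem 2 constructs such a stream.

2. **A short key makes the costs add.** Our testers watch a secret part of the domain. For a fixed key their statistics are too sensitive, but averaged over the key they are not. This gives the last row of Table 1.

3. **Every key bit counts.** For $\varepsilon\le\alpha/k$, both complexities are
$$\tilde\Theta\left(\frac{1+\sqrt{k/(2^rs)}}{\alpha\varepsilon}\right).$$
Each key bit saves a factor $\sqrt2$ until $r$ reaches $\log_2(k/s)$. So the key length in Table 1 is optimal up to an additive $O(\log\log(k/\alpha\varepsilon))$.

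4. **Without a key, the generic overhead can be optimal.** Let $\alpha$ be constant and $s=\tilde\Theta(\sqrt k)$. This is enough memory for optimal non-private identity testing. With a key, $\tilde\Theta(\sqrt{k/\varepsilon}+1/\varepsilon)$ samples are needed, as with unlimited memory. Without one, the complexity is as follows.

| $\varepsilon$ | $[k^{-1/4},1]$ | $[k^{-3/8},k^{-1/4}]$ | $[k^{-3/4},k^{-3/8}]$ | $(0,k^{-3/4}]$ |
|---|---|---|---|---|
| Samples | $\sqrt k/\varepsilon$ | $k^{3/4}$ | $\sqrt k/\varepsilon^{2/3}$ | $k^{1/4}/\varepsilon$ |

The full factor $1/\varepsilon$ is paid at first. It is followed by a range in which more privacy is free.

### 1.2 Related Work

Private identity and closeness testing were studied in [CDK17, ADR18, ASZ18, Zha21], without memory constraints. Pan-private testing [AJM20] lets an observer see the memory but does not limit its size. Here the memory is small and is never revealed.

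Diakonikolas, Gouleakis, Kane and Rao [DGKR19] studied non-private streaming testers. For uniformity they proved a lower bound of $\Omega(k/(s\alpha^2))$, and a tight bound in a restricted range. We use their method of bounding the information gained from each new sample. Canonne and Yang [CY24] gave simpler testers based on batching and on the domain compression of [ACHST20]. Our algorithms start from these two ideas. Canonne and Yang also remark that the low sensitivity of their statistic might be useful for privacy.

Our subject is the dependence on $\varepsilon$ and $r$, for which we know of no earlier trade-off with memory. The lower bounds of [DGKR19] do not cover all the $\varepsilon$-free terms of our formulas, so we prove those as well.

Memory lower bounds caused by privacy are known for other tasks [DSWZ23, ELM26]. It is also known that hidden randomness in subsampling or sketching can provide privacy [KLNRS11, BBDS12, SST20, CSOK23], and our upper bounds use this principle. An exchange rate between *shared* random bits and samples in distributed testing appears in [ACHST20].

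Splitting a private lower bound into a Hamming step and a statistical step was used for simple hypotheses by Canonne, Kamath, McMillan, Smith and Ullman [CKMSU19]; see also [JGBFR26]. Their intermediate distribution depends only on the hypotheses and $\varepsilon$. Ours depends on the tester and on the past of the stream.

### 1.3 Organization of the paper

Section 2 defines the model. Section 3 proves the coupling theorem, and Section 4 is a warm-up. Sections 5 and 6 treat identity and closeness. The appendices contain the remaining estimates.

## 2 Preliminaries

Throughout, $k\ge2$, $0<\alpha\le1/10$, $0<\varepsilon\le1$, and $L=\log_2(k/(\alpha\varepsilon))$. The letters $c,C$ denote positive absolute constants that may change from line to line. The norm $\|\cdot\|$ is Euclidean. For a vector $g$, we write $[g]_\varepsilon$ for $g$ with each coordinate clipped to $[-\varepsilon,\varepsilon]$. Two streams are *neighbors* if they differ in one sample.

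**Testers.** Let $r\in\{0,1,\dots,\infty\}$. An $(s,r)$-tester has read access to a public random string $\omega$ and an independent uniform key $\kappa\in\{0,1\}^r$. Its state lies in $\{0,1\}^s$ and evolves from a fixed initial value by

$$M_t=f_t(M_{t-1},x_t,\omega,\kappa).$$

At the end it rejects with a probability determined by the final state, $\omega$ and $\kappa$. Let $\varphi_\omega(x)$ be this probability averaged over $\kappa$.

**Privacy.** The tester is *$\varepsilon$-DP* if, for every $\omega$ and all neighbors $x,x'$,

$$\varphi_\omega(x)\le e^\varepsilon\varphi_\omega(x')\quad\text{and}\quad 1-\varphi_\omega(x)\le e^\varepsilon\bigl(1-\varphi_\omega(x')\bigr).$$

It is *$\varepsilon$-stable* if $|\varphi_\omega(x)-\varphi_\omega(x')|\le\varepsilon$ for every $\omega$ and all neighbors. Every $\varepsilon$-DP tester is $\varepsilon$-stable, and every tester is $1$-stable.

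**Identity testing (IT).** The stream consists of $m$ independent samples from $p$, and $q$ is known. The tester must accept if $p=q$ and reject if $d_{TV}(p,q)\ge\alpha$, each with probability at least $0.9$. Let $S_{\rm IT}$ be the least $m$ for which every $q$ on $[k]$ has such an $\varepsilon$-DP $(s,r)$-tester.

**Closeness testing (CT).** Both distributions are unknown. The stream is $X_1,Y_1,\dots,X_m,Y_m$, with independent $X_t\sim p$ and $Y_t\sim q$. The requirements are the same, and $S_{\rm CT}$ is the least sufficient $m$.

We use two published lower bounds, which hold even with unlimited memory. Private identity testing requires $\Omega(B_{\rm IT})$ samples [ASZ18]. Closeness testing requires $\Omega(k^{2/3}/\alpha^{4/3})$ samples [CDVV14].

Our algorithms are made private by the following lemma. It adapts the observation of [CDK17, ASZ18] that additive and multiplicative privacy are interchangeable for tests.

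**Lemma 1.** *Suppose that a statistic $Z(x,\omega,\kappa)$ satisfies*
$$\mathbb E_\kappa|Z(x,\omega,\kappa)-Z(x',\omega,\kappa)|\le\varepsilon/100$$
*for every $\omega$ and all neighbors. Reject with probability $Z-1$, clipped to $[0.01,0.99]$. This rule is $\varepsilon$-DP. It accepts with probability $0.99$ when $Z\le1$, and rejects with probability $0.99$ when $Z\ge2$.*

*Proof.* Each answer has probability at least $0.01$. Between neighbors this probability changes by at most $\varepsilon/100$, hence by a factor at most $1+\varepsilon$. ∎

Our algorithms read Poisson numbers of samples, with total mean at most $n$ from each source. These numbers are taken from $\omega$, and the stream is cut at $m=\lceil2n\rceil$. The cut does not affect privacy. For large $n$ it adds at most $0.01$ to the error, so we analyze the uncut process.

A variable $\xi$ is *$v$-subgaussian* if $\mathbb Ee^{u\xi}\le e^{vu^2/2}$ for all real $u$. We use two standard maximal inequalities, neither of which needs independence across $j$. If $\xi_1,\dots,\xi_J$ are $v$-subgaussian, then

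$$\mathbb E\max_j\xi_j\le\sqrt{2v\ln J},\qquad \mathbb E\max_j\xi_j^2\le Cv\ln(2J).\tag{1}$$

If each $W_j$ is a sum of independent $[0,1]$-valued variables and $\mathbb EW_j\le\mu$, then

$$\mathbb E\max_{j\le J}W_j\le\ln\sum_j\mathbb Ee^{W_j}\le\ln J+(e-1)\mu.\tag{2}$$

## 3 Privacy Bounds via Coupling Against a Memory

Consider samples $X_t=(I_t,\sigma_t)\in[d]\times\{\pm1\}$, each consisting of an index and a sign. For $\theta\in[-1,1]^d$ let

$$p_\theta(i,\sigma)=\frac{1+\sigma\theta_i}{2d}.$$

Thus $p_0$ is uniform. Draw $\theta$ from a prior, draw $X_1,\dots,X_m$ independently from $p_\theta$, and let $b^t=\mathbb E[\theta\mid X_1^t]$.

For finite $r$, define

$$\Gamma_t=\sup_{(\mathcal G_\kappa)}\ \mathbb E\max_{(g_\kappa)\in\prod_\kappa\mathcal G_\kappa}\Bigl\{\langle b^t,[\bar g]_\varepsilon\rangle-\tfrac12\,\mathbb E_\kappa\|g_\kappa\|^2\Bigr\},\qquad \bar g=\mathbb E_\kappa g_\kappa.\tag{3}$$

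Here $\mathbb E_\kappa$ is the average over keys. The supremum is over deterministic nonempty sets $\mathcal G_\kappa\subset\mathbb R^d$, one for each key, of size at most $2^s$. One can think of $g_\kappa$ as the prediction of the next sample that the memory supports under key $\kappa$.

**Theorem 2.** *Suppose that an $\varepsilon$-stable $(s,r)$-tester with $m$ samples accepts $p_0$ and rejects every $p_\theta$ in the support of the prior, each with probability at least $0.9$. Then*
$$\sum_{t=0}^{m-1}\Gamma_t\ge d/3.$$

*Proof.* Fix $\omega$ so that the rejection probability under the mixture exceeds that under $p_0$ by at least $0.8$. We build an edited stream $\tilde X$ one sample at a time. Each $\tilde X_t$ depends only on $X_1^t$ and independent coins.

*Choosing the edit.* Let $\mathcal H=(X_1^t,\tilde X_1^t)$, which takes finitely many values, and write $b=b^t$. Given $\mathcal H$, the sample $X_{t+1}$ has law $p_b$. Let $M_\kappa$ be the state reached on $\tilde X_1^t$ under key $\kappa$. It is a function of $\mathcal H$.

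Among all functions $\tilde b$ of $\mathcal H$ with values in $[-1,1]^d$, choose one that minimizes

$$\tfrac12\,\mathbb E_\kappa\mathbb E\bigl\|\mathbb E[\tilde b\mid M_\kappa]\bigr\|^2+\varepsilon\,\mathbb E\|b-\tilde b\|_1.\tag{4}$$

This is a continuous convex function on a compact convex set. Put

$$g_\kappa=\mathbb E[\tilde b\mid M_\kappa],\qquad A_t=\mathbb E_\kappa\mathbb E\|g_\kappa\|^2,\qquad D_t=\mathbb E\|b-\tilde b\|_1.$$

Conditional expectation is an orthogonal projection in $L^2$. So the gradient of the first term of (4) is $\bar g$, and $\mathbb E\langle\tilde b,\bar g\rangle=A_t$. By first-order optimality, for each value of $\mathcal H$ and each $i$, the number $\tilde b_i$ minimizes

$$x\mapsto\bar g_ix+\varepsilon|b_i-x|\quad\text{on }[-1,1].$$

Compare it with $x=b_i$ if $|\bar g_i|\le\varepsilon$, and with $x=-\operatorname{sign}(\bar g_i)$ otherwise. In both cases

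$$\bar g_i\tilde b_i+\varepsilon|b_i-\tilde b_i|\le b_i[\bar g_i]_\varepsilon.$$

Sum over $i$ and take expectations. Each $g_\kappa$ takes at most $2^s$ values, so (3) gives

$$A_t+\varepsilon D_t\le\mathbb E\langle b,[\bar g]_\varepsilon\rangle\le\Gamma_t+A_t/2.$$

Hence $A_t\le2\Gamma_t$ and $\varepsilon D_t\le\Gamma_t$.

Now keep the index $I_{t+1}$, and use a maximal coupling to change the conditional mean of its sign from $b_{I_{t+1}}$ to $\tilde b_{I_{t+1}}$. The resulting sample $\tilde X_{t+1}$ has law $p_{\tilde b}$ given $\mathcal H$. It differs from $X_{t+1}$ with probability $D_t/(2d)$.

*Comparing $\tilde X$ with $X$.* Let $\gamma=\sum_t\Gamma_t/d$. The expected Hamming distance between the two streams is at most $\gamma/(2\varepsilon)$. By stability, their rejection probabilities differ by at most $\gamma/2$.

*Comparing $\tilde X$ with the null.* Fix $\kappa$. Let $\mu_t$ and $\nu_t$ be the laws of the state after $t$ edited samples and after $t$ null samples. Given $M_\kappa$, the next edited sample has law $p_{g_\kappa}$. Also ${\rm KL}(p_g\|p_0)\le\chi^2(p_g\|p_0)=\|g\|^2/d$. Data processing and the chain rule give

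$${\rm KL}(\mu_{t+1}\|\nu_{t+1})\le{\rm KL}(\mu_t\|\nu_t)+\mathbb E\|g_\kappa\|^2/d.$$

The final divergence, averaged over $\kappa$, is therefore at most $2\gamma$. By Pinsker's and Jensen's inequalities, the rejection probabilities on $\tilde X$ and under the null differ by at most $\sqrt\gamma$.

Thus $0.8\le\gamma/2+\sqrt\gamma$, which forces $\gamma\ge1/3$. ∎

Choosing $\tilde b=0$ at every step would give a coupling with the null itself, as in [ASZ18]. Program (4) leaves a bias in place whenever the memory cannot predict it.

## 4 Testing with One Counter

A small example shows what the key does. Let $k$ be a power of two, and let the key be a uniform symbol $\kappa\in[k]$. Count its occurrences $N_\kappa$, and set $Z_\kappa=(1-kN_\kappa/m)^+$. Then

$$\mathbb E_\kappa Z_\kappa=\sum_i\Bigl(\frac1k-\frac{N_i}m\Bigr)^+.$$

This is the distance from the empirical distribution to uniform, which is the statistic privatized in [ASZ18]. Changing one sample can move $Z_\kappa$ by $k/m$, but moves it by at most $2/m$ on average over the key. For the purposes of Lemma 1, one secret counter is as insensitive as the whole histogram.

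Theorem 2 shows that the secrecy is needed. We use Paninski's prior [Pan08]:

$$d=\lfloor k/2\rfloor,\qquad a=2\alpha,\qquad\theta=az,\qquad z\text{ uniform on }\{\pm1\}^d.\tag{5}$$

Every $p_\theta$ is at distance $\alpha$ from $p_0$.

**Proposition 3.** $S_{\rm IT}=\Omega\bigl(\sqrt{k/K}/(\alpha\varepsilon)\bigr)$.

*Proof.* We may assume that $r$ is finite. Given the indices $I_1^t$, the coordinates of $b^t$ are independent, symmetric and bounded by $a$. In (3), the vector $[\bar g]_\varepsilon$ ranges over at most $2^K$ fixed points of $[-\varepsilon,\varepsilon]^d$. Dropping the quadratic term and using (1) gives $\Gamma_t\le\varepsilon a\sqrt{2dK}$. Apply Theorem 2. ∎

## 5 Identity Testing

**Theorem 4.** *There is an absolute constant $C_0$ such that, for all $s\ge C_0L^2$ and all $r\in\{0,1,\dots,\infty\}$,*
$$\Omega(F_{\rm IT}/\log k)\le S_{\rm IT}\le O(L^4F_{\rm IT}).$$

To obtain the last row of Table 1, let $K\ge k$. Then $P\le B_{\rm IT}$. If $s\le\alpha^{-4}$, the minimum in $F_{\rm IT}$ equals its first entry, with or without the term $k/(K\alpha^2\varepsilon)$. Otherwise the first entry is at most $k$, so that term contributes at most

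$$\min\{k,1/(\alpha^2\varepsilon)\}\le\sqrt k/(\alpha\sqrt\varepsilon)\le B_{\rm IT}.$$

### 5.1 Reductions

Two reductions used in [ASZ18] need neither extra memory nor secret coins.

**Lemma 5.** *With $s$, $r$ and $\varepsilon$ unchanged, identity testing reduces to uniformity testing on $[6k]$ at distance $\alpha/3$. Moreover, $S_{\rm IT}\le S_{\rm CT}$.*

*Proof.* Goldreich [Gol16] gives, for each $q$, a randomized map $[k]\to[6k]$ that sends $q$ to the uniform distribution. It sends every distribution $\alpha$-far from $q$ to one $\alpha/3$-far from uniform. Apply it to each sample with independent public coins. For fixed coins, neighbors are mapped to equal or neighboring streams.

For the second claim, generate the samples from $q$ with public coins. ∎

### 5.2 Identity Testing: Upper Bounds

By Lemma 5 we may assume that $q$ is uniform. Write $F=F_{\rm IT}$, and let

$$x=\frac k{\sqrt s\alpha^2},\qquad y=\frac k{s\alpha^4}+\frac k{K\alpha^2\varepsilon}.$$

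Note that $y<x$ implies $s>\alpha^{-4}$, and hence $x<k$.

**Case 1: $F\ge k$, or both $F\ge s$ and $x\le y$.** In either situation $x\le F$. Also

$$k^{2/3}/\alpha^{4/3}=x^{2/3}s^{1/3}=(\sqrt k/\alpha^2)^{2/3}k^{1/3}\le F.$$

So $F_{\rm CT}=O(F)$, and the closeness tester of Section 6.1 suffices.

**Case 2: $F<k$, and either $F<s$ or $y<x$.** The definition of $F$ now gives

$$F\min\{F,s\}\,\alpha^4\ge k,\qquad F\min\{F,K\}\,\alpha^2\varepsilon\ge k.\tag{6}$$

Take constants $C_1\ll C_2\ll C_0$, all large, and set

$$w=\frac s{C_1L},\qquad n=C_2LF,\qquad\beta=\frac{\min\{F,K\}}{C_1L},\qquad\lambda=\frac\beta k\le1,\qquad Q=\lfloor n/\beta\rfloor.$$

Let $R$ be the least power of two that is at least $\max\{1,\beta/w\}$. Then

$$R\le2^r,\qquad\frac{\min\{F,s\}}{2C_1L}\le\frac\beta R\le w.\tag{7}$$

**Algorithm 1 (uniformity).**

1. Draw a public pairwise independent hash $h:[k]\to[R]$. The first $\log_2R$ key bits select one value of $h$. Let $G$ be its preimage.
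2. Read $Q$ batches with independent ${\rm Poi}(\beta)$ lengths. In each batch, let $N_G$ be the number of samples in $G$, and let $V$ be the number of distinct symbols among them. Compute
$$W=|G|(1-e^{-\lambda}-\lambda e^{-\lambda})+e^{-\lambda}N_G-\min\{V,\lceil200w\rceil\}.$$
3. Let $\mu_0=Q\lambda^2\alpha^2k/(18R)$. Apply Lemma 1 to $Z=(3/\mu_0)\sum_{\rm batches}W$.

The algorithm stores at most $\lceil200w\rceil$ symbols and a constant number of integer counters. These fit in $s$ bits.

Since $\mu_0\ge n\beta\alpha^2/(36kR)$, inequalities (6) and (7) give

$$\alpha^2\mu_0\ge\frac{C_2}{72C_1},\qquad\varepsilon R\mu_0\ge\frac{C_2}{36C_1}.\tag{8}$$

*Privacy.* Inserting or deleting a sample changes $W$ by at most $1$, and only if the sample lies in $G$. For every $h$, a given symbol lies in $G$ with probability $1/R$ over the key. So replacing a sample changes $Z$ by at most $6/(R\mu_0)$ on average. By (8) this is at most $\varepsilon/100$.

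*Accuracy.* Let $N_i\sim{\rm Poi}(\beta p_i)$ be the independent counts in a batch. When $V\le\lceil200w\rceil$,

$$W=\sum_{i\in G}\psi(N_i),\qquad\psi(N)=\mathbf 1\{N=0\}-e^{-\lambda}+e^{-\lambda}(N-\lambda).$$

The following estimate is proved in Appendix A.

**Lemma 6.** *Let $\lambda\le1$, $N\sim{\rm Poi}(\lambda')$ and $\eta=\mathbb E\psi(N)$. Then $\eta=0$ if $\lambda'=\lambda$, and in general*
$$\eta\ge\tfrac19\min\{|\lambda'-\lambda|,(\lambda'-\lambda)^2\},\qquad{\rm Var}\,\psi(N)\le6\lambda^2+72\eta.$$

Fix the key. By Markov's inequality, with probability at least $0.98$ over $h$, both $|G|\le100k/R$ and $p(G)\le100/R$. Then $N_G$ is Poisson with mean at most $100w$. The probability that some batch has $V>200w$ is at most $Qe^{-33w}\le0.01$.

Suppose that $p$ is $\alpha$-far from uniform, and let $\zeta_i=(1-kp_i)^+\in[0,1]$. Then $\sum_i\zeta_i\ge\alpha k$, so $\sum_i\zeta_i^2\ge\alpha^2k$. We claim that, with probability at least $0.99$,

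$$\sum_{i\in G}\zeta_i^2\ge\frac{\alpha^2k}{2R}.$$

This is immediate if $R=1$. If $R>1$, then $F>s$, so $y<x$ and $s>\alpha^{-4}$. Also $R\le2F/s\le2k/s$. The sum therefore has mean at least $\alpha^2k/R\ge\sqrt s/2\ge400$. Its variance is at most its mean, so Chebyshev's inequality proves the claim.

Fix an $h$ with these properties, and consider the total of $\sum_{i\in G}\psi(N_i)$ over all batches. By Lemma 6, its mean $\mu$ is $0$ under the null and at least $\mu_0$ under the alternative. Its variance is at most

$$600Q\lambda^2k/R+72\mu=10800\,\mu_0/\alpha^2+72\mu.$$

By (8) and Chebyshev's inequality, with probability at least $0.99$ the total is at most $\mu_0/3$ under the null, and at least $2\mu_0/3$ under the alternative. All the error probabilities, including that of Lemma 1, add up to less than $0.1$. This proves the upper bound.

### 5.3 Identity Testing: Lower Bounds

We use the prior (5) with sharper bounds on $\Gamma_t$, proved in Appendix B.

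**Lemma 7.** *For the prior (5) and every $t<m$:*

1. $\Gamma_t\le C\varepsilon a^2\sqrt{mK}$;
2. $\Gamma_t\le C\,(a^4sm/d+\varepsilon a^2K)$;
3. $\Gamma_t\le Ca^4s\,(m/d+\log k)$.

One could remove the key by running all $2^r$ copies of the tester side by side, but that would replace $s$ by $K$ throughout. The second bound keeps $s$ in its statistical term, and this is what makes Theorem 4 tight for intermediate $r$.

By Theorem 2, the three bounds give, respectively,

$$m\ge\frac{c\,k^{2/3}}{K^{1/3}\alpha^{4/3}\varepsilon^{2/3}},\qquad m\ge c\min\Bigl\{\frac k{\sqrt s\alpha^2},\frac k{K\alpha^2\varepsilon}\Bigr\},\qquad m\ge c\min\Bigl\{\frac k{\sqrt s\alpha^2},\frac k{s\alpha^4\log k}\Bigr\}.\tag{9}$$

For $r=\infty$ the first two are vacuous. The third still holds: declare the key public and use that every tester is $1$-stable.

Combine (9) with Proposition 3 and the bound $\Omega(B_{\rm IT})$, using $\min\{x,y_1+y_2\}\le\min\{x,y_1\}+\min\{x,y_2\}$. This completes the proof of Theorem 4. The lower bounds that involve $\varepsilon$ lose no logarithmic factor.

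## 6 Closeness Testing

**Theorem 8.** *For all $s\ge C_0L^2$ and all $r\in\{0,1,\dots,\infty\}$,*
$$\Omega(F_{\rm CT}/\log k)\le S_{\rm CT}\le O(L^4F_{\rm CT}).$$

### 6.1 Closeness Testing: Upper Bounds

Two unknown distributions may differ on only a few symbols, which a secret subset would miss. We therefore hash the domain at every scale first. At some scale the difference is spread over a constant fraction of the buckets, and the key can then select among them.

The counters are those of CountSketch [CCF02]. The statistic is a difference of $\ell_1$ norms, as in [DGKPP21].

Let $n=C_3L^4F_{\rm CT}$ for a large constant $C_3$. Let $w=\Theta(s/L^2)$ be a power of two, with a small implied constant.

**Algorithm 2 (closeness).** Read ${\rm Poi}(n)$ samples from each source. For every power of two $T$ with $1\le T\le\min\{k,n,2^rw\}$, run $2000$ copies of steps 1–3 in parallel. The copies share the samples and the key, and have independent public coins. Let $J=O(L)$ be the total number of copies.

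1. Draw a public pairwise independent hash $h:[k]\to[T]$ and public 4-wise independent signs $\xi:[k]\to\{\pm1\}$.
2. Put $u=\min\{T,w\}$ and split $[T]$ into blocks of size $u$. The first $\log_2(T/u)$ key bits select a block $U$. For $\ell\in U$, maintain
$$D_\ell=\sum_{t:h(X_t)=\ell}\xi(X_t)-\sum_{t:h(Y_t)=\ell}\xi(Y_t).$$
Also maintain a counter $D'_\ell$, to which each of these samples adds a fresh public random sign attached to its position in the stream.
3. Compute
$$W=\sum_{\ell\in U}\bigl(|D_\ell|-|D'_\ell|\bigr),\qquad\tau=30\sqrt{\frac{Jnu}T}+\frac{400Ju}{T\varepsilon}.$$
4. Apply Lemma 1 to the maximum $Z$ of $W/\tau$ over all copies.

The counters occupy $O(JwL)\le s$ bits.

*Privacy.* Inserting or deleting a sample changes $W$ by at most $2$, and only if its bucket lies in $U$. That event has probability $u/T$ over the key. So a replacement changes each $W/\tau$ by at most $4u/(T\tau)\le\varepsilon/(100J)$ on average. Summing over the copies verifies the hypothesis of Lemma 1.

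*Concentration.* Fix the key, and condition on $h$ and $\xi$. Different buckets are independent. Each $D_\ell$ is a difference of independent Poisson variables, with mean and variance

$$\Delta_\ell=n\sum_{h(i)=\ell}\xi(i)(p_i-q_i),\qquad v_\ell=n\sum_{h(i)=\ell}(p_i+q_i).$$

The same holds for $D'_\ell$, with mean $0$ and variance $v_\ell$.

Let $\mu$ be the conditional mean of $W$. Its conditional variance is at most $4\sum_{\ell\in U}v_\ell$, which has expectation $8nu/T$. By Chebyshev's inequality and a union bound, with probability at least $0.99$,

$$|W-\mu|\le\tau\quad\text{in every copy.}\tag{10}$$

If $p=q$, then $\mu=0$, and (10) gives $Z\le1$.

*The alternative.* We use the following estimate, proved in Appendix A.

**Lemma 9.** *Let $D$ and $D'$ each be a difference of two independent Poisson variables. Suppose both have variance $v$, and their means are $\Delta$ and $0$. Then*
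$$\mathbb E|D|-\mathbb E|D'|\ge c\min\bigl\{|\Delta|,\ \Delta^2/\sqrt{1+v}\bigr\}.$$

Suppose $\|p-q\|_1\ge2\alpha$, and let $H=\sum_{j\le k}1/j=O(L)$. Sorting the numbers $|p_i-q_i|$ shows that, for some $j\le k$, there are $j$ symbols with $|p_i-q_i|\ge2\alpha/(jH)$. Let $T$ be the largest power of two not exceeding $\min\{j,n,2^rw\}$. Fix a copy at this scale and a bucket $\ell\in U$.

By the Paley–Zygmund inequality, with probability at least $1/8$ the bucket receives at least $j/(2T)$ of these symbols. Given $h$, the same inequality shows that $\Delta_\ell^2$ is at least half its mean with probability at least $1/12$. So with probability at least $1/96$,

$$|\Delta_\ell|\ge\Delta:=\frac{n\alpha}{H\sqrt{jT}}.$$

Call $\ell$ *good* if this holds and $v_\ell\le400n/T$. By Markov's inequality, $\ell$ is good with probability at least $1/96-1/200>1/200$. Hence at least $u/400$ buckets of $U$ are good with probability at least $1/400$. With probability at least $0.99$ this happens in one of the $2000$ copies. In that copy, Lemma 9 and $T\le n$ give

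$$\mu\ge c\,u\min\bigl\{\Delta,\ \Delta^2\sqrt{T/n}\bigr\}.$$

Compare both entries of this minimum with both terms of $\tau$. We find that $\mu\ge3\tau$ provided

$$n\ge\frac{CL^3j}{\sqrt u\,\alpha^2},\qquad n\ge\frac{CL^2\sqrt{j/T}}{\alpha\varepsilon},\qquad n^{3/2}\ge\frac{CL^3j}{\sqrt T\,\alpha^2\varepsilon}.\tag{11}$$

We have $j\le k$, $u\ge\frac12\min\{j,n,w\}$ and $T\ge\frac12\min\{j,n,2^rw\}$. Depending on which entry attains the relevant minimum, each condition holds once $n$ exceeds $CL^3$ times the following quantity.

| Condition in (11) | Minimum is $j$ | Minimum is $n$ | Minimum is the last entry |
|---|---|---|---|
| First | $\frac{\sqrt k}{\alpha^2}$ | $\frac{k^{2/3}}{\alpha^{4/3}}$ | $\frac k{\sqrt w\alpha^2}$ |
| Second | $\frac1{\alpha\varepsilon}$ | $\frac{k^{1/3}}{(\alpha\varepsilon)^{2/3}}$ | $\frac{\sqrt{k/(2^rw)}}{\alpha\varepsilon}$ |
| Third | $\frac{k^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}$ | $\frac{\sqrt k}{\alpha\sqrt\varepsilon}$ | $\frac{k^{2/3}}{(2^rw)^{1/3}\alpha^{4/3}\varepsilon^{2/3}}$ |

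Every entry is $O(LF_{\rm CT})$, so (11) holds. By (10), $Z\ge2$. The total error probability is below $0.1$, which proves the upper bound.

### 6.2 Closeness Testing: Lower Bounds

Lemma 5, Theorem 4 and [CDVV14] give every term of $F_{\rm CT}$ except $k/(\sqrt s\alpha^2)$. When $s\le\alpha^{-4}$, the third bound in (9) gives this term too, up to a factor $\log k$. When $s>\alpha^{-4}$, it follows from the next lemma, proved in Appendix C.

**Lemma 10.** *Let $s\ge C_0L^2$. Every one-pass closeness tester with $s$ bits of memory, private or not, needs $\Omega(\min\{k,\ k/(\sqrt s\alpha^2)\})$ samples.*

This completes the proof of Theorem 8.

## A Proofs of Lemmas 6 and 9

**Proof of Lemma 6.** Put $x=\lambda'-\lambda$. Then $\eta=e^{-\lambda}(e^{-x}-1+x)$. The lower bound follows from $e^{-x}-1+x\ge\frac13\min\{|x|,x^2\}$ and $e^{-\lambda}\ge\frac13$.

The Poisson Poincaré inequality gives

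$${\rm Var}\,\psi(N)\le\lambda'\,\mathbb E\bigl(\psi(N+1)-\psi(N)\bigr)^2=\lambda'\,\mathbb E\bigl(e^{-\lambda}-\mathbf 1\{N=0\}\bigr)^2\le\lambda'\bigl(\lambda^2+\min\{1,\lambda'\}\bigr).$$

If $\lambda'\le2\lambda$, this is at most $6\lambda^2$. Otherwise $\lambda'\le2x$ and $\lambda^2\le\min\{1,\lambda'\}$, so it is at most $8\min\{x,x^2\}\le72\eta$. ∎

**Proof of Lemma 9.** Following Canonne and Sun [CS22], we use the identity

$$|y|=\frac2\pi\int_0^\infty\frac{1-\cos xy}{x^2}\,dx.$$

The characteristic function of $D$ is $\exp(-v(1-\cos x)+\mathrm i\Delta\sin x)$. Therefore

$$\mathbb E|D|-\mathbb E|D'|=\frac2\pi\int_0^\infty e^{-v(1-\cos x)}\,\frac{1-\cos(\Delta\sin x)}{x^2}\,dx.$$

The integrand is nonnegative. It is at least $c\Delta^2$ for $0<x\le\min\{1/|\Delta|,\ 1/\sqrt{1+v}\}$. ∎

## B Proof of Lemma 7

### B.1 The posterior mean

Write $b=b^t$. Let $N_i$ be the number of samples with index $i$ among the first $t$, and let $S_i$ be the sum of their signs. By Bayes' rule,

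$$b_i=a\tanh(\rho S_i),\qquad\rho=\operatorname{artanh}a\in[a,2a].$$

Given the counts, the $b_i$ are independent and symmetric, and

$$|b_i|\le2a^2N_i,\qquad b_i\text{ is }12a^4N_i\text{-subgaussian}.\tag{12}$$

The first claim is immediate. For the second, condition on $N_i=N$, and let $T=\tanh(\rho S_i)=\mathbb E[z_i\mid S_i]$. Put $\mu=\mathbb E[T\mid z_i=1]$. Then

$$\mu=\mathbb E[z_iT]=\mathbb ET^2\le\min\{1,\ \rho^2(N+a^2N^2)\}.$$

Considering $a^2N\le1$ and $a^2N>1$ separately gives $\mu^2\le2\rho^2N$.

Given $z_i$, the signs are independent, and changing one moves $T$ by at most $2\rho$. The bounded differences inequality yields

$$\mathbb Ee^{uT}\le\cosh(u\mu)\,e^{u^2\rho^2N/2}\le e^{3u^2\rho^2N/2}.$$

This proves (12).

### B.2 The first bound

For fixed $v\in[-\varepsilon,\varepsilon]^d$, (12) shows that $\langle b,v\rangle$ is $12a^4\varepsilon^2t$-subgaussian. The vector $[\bar g]_\varepsilon$ takes at most $2^K$ values. Drop the quadratic term in (3) and apply (1).

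### B.3 The second and third bounds

We use the contraction principle [LT91] with an offset. Let the $b_i$ be independent, bounded and symmetric, and let $\phi$ be $1$-Lipschitz. For finitely many vectors $x^j$ and numbers $\pi_j$,

$$\mathbb E\max_j\Bigl\{\sum_ib_i\phi(x_i^j)-\pi_j\Bigr\}\le\mathbb E\max_j\bigl\{\langle b,x^j\rangle-\pi_j\bigr\}.\tag{13}$$

To see this, remove $\phi$ from one coordinate $i$ at a time. Condition on $|b_i|$ and on the other coordinates, and let $A_j$ collect the remaining terms. The conditional expectation is

$$\tfrac12\max_{j,j'}\bigl\{A_j+A_{j'}+|b_i|\bigl(\phi(x_i^j)-\phi(x_i^{j'})\bigr)\bigr\}.$$

Bound the difference by $|x_i^j-x_i^{j'}|$. The absolute value can then be dropped, by symmetry in $j$ and $j'$.

Now fix the sets $\mathcal G_\kappa$ and an integer $\ell\ge0$. For a vector $g$, let $E(g)$ index its $\min\{\ell,d\}$ largest coordinates in absolute value. Let $g^\circ$ be $g$ with those coordinates set to zero. The vectors $\bar g$ and $\mathbb E_\kappa g_\kappa^\circ$ agree outside $\bigcup_\kappa E(g_\kappa)$, so

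$$\langle b,[\bar g]_\varepsilon\rangle\le\bigl\langle b,[\mathbb E_\kappa g^\circ_\kappa]_\varepsilon\bigr\rangle+2\varepsilon\sum_\kappa\sum_{i\in E(g_\kappa)}|b_i|.\tag{14}$$

*The large coordinates.* For fixed $g$, the variable $\sum_{i\in E(g)}N_i$ is binomial with mean at most $m\ell/d$. By (12) and (2), the expected maximum of the last term of (14) is at most

$$4\varepsilon a^22^r\,(s+2m\ell/d).\tag{15}$$

This term is absent when $\ell=0$.

*The other coordinates.* Combine the first term on the right of (14) with the quadratic term of (3). Apply (13), conditionally on the counts, to remove the clipping. The maximum now separates over the keys, and is at most

$$\mathbb E_\kappa\,\mathbb E\max_{g\in\mathcal G_\kappa}\Bigl\{\langle b,g^\circ\rangle-\tfrac12\|g\|^2\Bigr\}\le\tfrac12\,\mathbb E_\kappa\,\mathbb E\max_{g\in\mathcal G_\kappa}\langle b,v_g\rangle^2.$$

Here $v_g=g^\circ/\|g\|$, with $v_0=0$. By (12) and (1), again applied conditionally on the counts, this is at most

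$$Ca^4s\ \mathbb E_\kappa\,\mathbb E\max_{g\in\mathcal G_\kappa}\sum_iN_iv_{g,i}^2.\tag{16}$$

For the third bound, take $\ell=0$. Since $\|v_g\|\le1$, the sum in (16) is at most $\max_iN_i$. By (2), its expectation is at most $\ln d+2m/d$.

For the second bound, take $\ell=\lfloor sd/m\rfloor$. Then (15) is at most $12\varepsilon a^2K$. Moreover $v_{g,i}^2\le1/(\ell+1)\le m/(sd)$. Hence

$$\frac{sd}m\sum_iN_iv_{g,i}^2=\sum_{j\le t}\frac{sd}m\,v_{g,I_j}^2$$

is a sum of independent $[0,1]$-valued variables, and its mean is at most $s$. By (2), its maximum over $\mathcal G_\kappa$ has expectation at most $3s$. So (16) is at most $Ca^4sm/d$. ∎

## C Proof of Lemma 10

The construction hides the difference behind heavy symbols, as in [BFRSW00, CDVV14]. The accounting of information follows [DGKR19].

By padding the stream, we may assume that $m$ exceeds a large constant. Put $\lambda=20m/k$ and $a=5\alpha\le1/2$. If $\lambda>1/8$ there is nothing to prove, so assume $\lambda\le1/8$.

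**The two hypotheses.** Each symbol $i$ is independently *heavy* with probability $\lambda$, and otherwise *light*. Its weight $w_i$ is $1$ if it is heavy and $\lambda$ if it is light. Under the null, all biases $\theta_i$ are zero. Under the alternative, heavy symbols have bias zero, and light symbols have independent uniform biases $\pm a$.

Draw $N_i\sim{\rm Poi}(w_i)$ copies of each symbol. Put all $N=\sum_iN_i$ copies in a uniformly random order $I_1,\dots,I_N$. Give each copy of $i$ an independent sign with mean $\theta_i$. Conditionally on $(w,\theta,N)$, the signed symbols are independent and identically distributed.

Let $p$ and $q$ be the laws of the symbol given sign $+$ and sign $-$. Put $W=\sum_iw_i$ and $\Theta=\sum_iw_i\theta_i/W$, so that $|\Theta|\le1/2$. Then

$$p_i-q_i=\frac{2w_i(\theta_i-\Theta)}{W(1-\Theta^2)}.$$

Under the null, $p=q$. With probability at least $0.99$ we have $W\le3\lambda k$ and $N\ge20m$, and under the alternative each of the biases $\pm a$ occurs at least $k/3$ times. In that case the alternative has $d_{TV}(p,q)\ge2a/9\ge\alpha$.

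**Simulating the tester.** Read the first $10m$ signed symbols. Wait alternately for a $+$ and a $-$, and pass those symbols to the tester. The expected wait per pair is $4/(1-\Theta^2)\le16/3$, so $m$ pairs are obtained with probability at least $0.99$. Together with a counter, the simulation uses at most $2s$ bits.

Condition from now on on $N\ge20m$. This event depends only on the counts, and has the same probability under both hypotheses. We can fix all coins so that the simulation distinguishes the hypotheses with advantage at least $1/2$. By Pinsker's inequality, the divergence between its final states under the alternative and the null is at least $1/2$.

**The information in one step.** Let $M_t$ be the state of the simulation, and let

$$V_t=(N_1,\dots,N_k,I_1,\dots,I_t).$$

The law of $V_t$ is the same under both hypotheses. Let $R_i$ be the number of unread copies of $i$. Given $(V_t,M_t)$, the next symbol is $i$ with probability $R_i/(N-t)\le R_i/(10m)$, under either hypothesis. Under the null its sign is uniform. By the chain rule, the divergence of $(V_t,M_t)$ grows in this step by at most

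$$\frac1{10m}\,\mathbb E\sum_iR_i\,\mathbb E[\theta_i\mid V_t,M_t]^2,\tag{17}$$

with expectations taken under the alternative.

Fix $V_t$, and let $y_i$ be the list of signs read so far for symbol $i$. The pairs $(\theta_i,y_i)$ are independent across $i$. Put $b_i=\mathbb E[\theta_i\mid y_i]$. Then $\mathbb Eb_i=0$ and $\mathbb E[\theta_i\mid M_t]=\mathbb E[b_i\mid M_t]$.

Symbol $i$ contributes to (17) only if it has both read and unread copies. In that case $\nu=N_i-1\ge1$, and both numbers of copies are at most $\nu$. The conditional probability $\pi$ that $i$ is light satisfies

$$\pi\le\frac{e^{-\lambda}\lambda^{N_i}}{\lambda e^{-1}}\le e\lambda^\nu<\frac12.$$

Let $\Lambda_\pm=\prod_{\sigma\in y_i}(1\pm a\sigma)$. Then $|\Lambda_+-\Lambda_-|\le(1+a)^\nu-(1-a)^\nu\le a\nu2^\nu$, and

$$|b_i|=\frac{\pi a\,|\Lambda_+-\Lambda_-|/2}{1-\pi+\pi(\Lambda_++\Lambda_-)/2}\le ea^2\nu(2\lambda)^\nu.$$

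Pinsker's inequality gives $\mathbb E\bigl[\mathbb E[b_i\mid M_t]^2\bigr]\le2\|b_i\|_\infty^2\,I(y_i;M_t)$. Since $R_i\le\nu$ and $\nu^3(2\lambda)^{2\nu}\le4\lambda^2$,

$$R_i\,\mathbb E\bigl[\mathbb E[b_i\mid M_t]^2\bigr]\le8e^2a^4\lambda^2\,I(y_i;M_t).$$

The $y_i$ are independent, so $\sum_iI(y_i;M_t)\le H(M_t)\le2s$. Summing (17) over the $10m$ steps gives

$$\tfrac12\le16e^2a^4\lambda^2s.$$

Thus $m=\lambda k/20=\Omega\bigl(k/(\sqrt s\,\alpha^2)\bigr)$. ∎
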